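# A Short Proof of the Conservation of Information Flow in Systems with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feedback loop of causal blocks driven by arbitrarily distributed exogenous signals. A theorem of Derpich and Østergaard bounds the directed information across one block by the mutual information between its output and the signals driving the other blocks. It asserts equality when those signals are independent of the one driving the block itself. We prove the theorem using only the chain rule and the non-negativity of mutual information, with no Markov-chain lemma. For the equality we assume that the number of input samples the block can read never decreases in time, as happens for every constant delay. This condition is absent from the original statement, and we show that it is necessary. Under it, our proof also bounds the gap when the exogenous signals are dependent. It then yields the directed data-processing inequalities of the same authors under their independence and Markov hypotheses, except for one alternative hypothesis, which we show to be insufficient.

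## 1. Introduction

Along a Markov chain $A\leftrightarrow B\leftrightarrow C\leftrightarrow D$, the data-processing inequality gives $I(A;D)\le I(B;C)$. Successive signals in a feedback loop need not form a Markov chain, and the appropriate quantity there is Massey's directed information [3]. Derpich and Østergaard [1], continuing work with Silva [2], obtained data-processing inequalities for it from a conservation law for the loop in Figure 1.

```
          r            p
          ↓            ↓
    ┌──→ S1 ─── e ──→ S2 ───┐
    u                       x
    └─── S4 ←── y ─── S3 ←──┘
          ↑            ↑
          q            s
```

*Figure 1. Four deterministic causal blocks driven by the exogenous random sequences $r,p,s,q$.*

Block $\mathcal S_j$ has delay $d_j(i)\ge0$ at time $i$, and the four delays add up to at least one. Section 2.2 gives the equations. We write $x^i=(x(1),\dots,x(i))$, which is empty for $i\le0$, and we denote independence by $\perp$. Fix a horizon $k$ and put

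$$
\theta^i=(p^i,q^i,r^i),\qquad m(i)=\max\{i-d_3(i),0\},\qquad a_i=x^{m(i)},
$$

with $a_0$ empty. Thus $a_i$ is the part of $x$ that $\mathcal S_3$ can read at time $i$. The directed informations, and their causally conditioned versions [4], are the sums used in the proofs of [1]:

$$
\begin{aligned}
I(x^k\to y^k)&=\sum_{i=1}^k I(a_i;y(i)\mid y^{i-1}),&
I(x^k\to y^k\,\|\,q^k)&=\sum_{i=1}^k I(a_i;y(i)\mid y^{i-1},q^i),\\
I(\theta^k\to y^k)&=\sum_{i=1}^k I(\theta^i;y(i)\mid y^{i-1}),&
I(\theta^k\to y^k\,\|\,x^k)&=\sum_{i=1}^k I(\theta^i;y(i)\mid a_i,y^{i-1}).
\end{aligned}
$$

Likewise, $I(e^k\to u^k)=\sum_{i=1}^k I(e^{i-d_{eu}(i)};u(i)\mid u^{i-1})$, where $d_{eu}$ is the delay from $e$ to $u$.

### 1.1. Main Contributions

Some statements below require the condition

$$
m(1)\le m(2)\le\dots\le m(k). \tag{M}
$$

It holds whenever $d_3$ grows by at most one per time step. Our main contribution is a short proof of the following theorem.

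**Theorem 1.** *Consider the loop of Figure 1, with any joint distribution of $(r,p,s,q)$.*

*(a) For arbitrary delays,*

$$
I(\theta^k\to y^k)=I(x^k\to y^k)+I(\theta^k\to y^k\,\|\,x^k), \tag{1}
$$

$$
I(x^k\to y^k)\le I(\theta^k;y^k). \tag{2}
$$

*(b) If (M) holds, then*

$$
I(\theta^k;y^k)\le I(x^k\to y^k)+I(\theta^k;s^k). \tag{3}
$$

*If, in addition, $s\perp(p,q,r)$, then (2) is an equality and $I(\theta^k\to y^k\,\|\,x^k)=0$.*

The proof is in Section 3. Relations (1) and (2) and the equality case make up [1, Theorem 1]. We have written (1) as a sum so that it remains meaningful when terms are infinite. Inequality (3) is a strengthening that we have not seen stated before.

Condition (M) does not appear in [1], but the equality case is false for every choice of delays that violates it (Proposition 1). Theorem 1 therefore gives each assertion of [1, Theorem 1] for all the delays for which that assertion is true.

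The data-processing inequalities follow from Theorem 1, as shown in Appendix A.

**Theorem 2.** *Consider the loop of Figure 1 and assume (M).*

*(a) For any joint distribution of $(r,p,s,q)$,*

$$
I(e^k\to u^k)\le I(x^k\to y^k)+I(\theta^k;s^k)+I(q^k;r^k). \tag{4}
$$

*In particular, $I(e^k\to u^k)\le I(x^k\to y^k)$ if $s\perp(p,q,r)$ and $q\perp r$.*

*(b) If $(q,s)\perp(r,p)$ and $q^k\leftrightarrow q^i\leftrightarrow s^i$ for every $i<k$, then*

$$
I(e^k\to u^k)\le I(x^k\to y^k\,\|\,q^k). \tag{5}
$$

Under (M), this contains [1, Theorem 2], apart from the second of the two alternative hypotheses in its first part. Section 4 gives a counterexample under that hypothesis.

### 1.2. Existing Related Results

Massey [3] bounded the information between a message and a channel output by the directed information. Tatikonda and Mitter [5] obtained an identity of this type for code functions. In both works, the definition of the channel makes the current output conditionally independent of the message given the inputs and past outputs. For the loop of Figure 1, where $s$ may have arbitrary memory, that property is the substance of the equality case and cannot be assumed. Li and Elia [6] gave related identities for discrete channels with noisy feedback.

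The proof of the conservation law in [1, 2] has four steps:

1. Split each summand by the chain rule.
2. Prove a lemma stating that independent inputs to two interconnected systems remain independent given the signals exchanged.
3. Deduce the Markov chain $y(i)\leftrightarrow(a_i,y^{i-1})\leftrightarrow\theta^i$.
4. Use causality and independence to replace $\theta^i$ by $\theta^k$.

In [1, Appendix A], the lemma is argued by writing events on the internal signals as product events on the inputs. This is valid for single values, and so covers discrete signals, but it fails for general events. For instance, if $r,q$ are bits, $u=q$ and $y=r\oplus u$, then the event $\{y=0\}$ is $\{r=q\}$. One could instead invoke the $d$-separation theorem for functional dependence graphs (see [4]), which moves the work into that theorem.

The lemma also follows from a classical fact in secret-key agreement, due to Maurer [7] and to Ahlswede and Csiszár [8]: conditioning on an interactive exchange cannot increase the mutual information between the two parties' inputs. The dependence-balance bounds of Hekstra and Willems [9] rest on a similar computation (see also [10]).

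Our proof keeps step 1 from [1, 2], and its other formula, (10), is the inductive step behind that classical fact. What we add is the observation that a term normally discarded in the inductive step is exactly the remainder left by step 1. Keeping the term finishes the proof. So even when the lemma is given this short proof, the earlier route contains both of our formulas and then needs steps 3 and 4.

Telescoping sums of a different quantity give directed data-processing inequalities in Tanaka, Esfahani and Mitter [11] and in Cuvelier, Tanaka and Heath [12]. Those papers model control loops by stochastic kernels, so the required conditional independences are again part of the model.

### 1.3. Outline of the Paper

Section 2 recalls the chain rule, describes the loop and shows that (M) is necessary. Section 3 proves Theorem 1. Section 4 examines the hypotheses of Theorem 2, and Section 5 concludes. Appendix A proves Theorem 2.

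## 2. Preliminaries

### 2.1. Mutual Information

As in [1], all samples are real random vectors. Functions are measurable, and information is measured in bits.

We use the following standard facts, valid for arbitrary distributions [13, 14]. The quantity $I(A;B\mid D)$ lies in $[0,\infty]$, is symmetric in $A$ and $B$, and depends only on the $\sigma$-algebras generated by its arguments. It vanishes exactly when $A$ and $B$ are independent given $D$. With no finiteness assumption, it satisfies the chain rule

$$
I(A,C;B\mid D)=I(C;B\mid D)+I(A;B\mid C,D).
$$

Suppose $C$ is a function of $(A,D)$. Expanding the left side in the other order shows that it equals $I(A;B\mid D)$. Hence

$$
I(A;B\mid D)=I(C;B\mid D)+I(A;B\mid C,D)\quad\text{if $C$ is a function of $(A,D)$.} \tag{6}
$$

In particular, neither term on the right exceeds the left side.

### 2.2. System Description

The blocks are possibly time-varying maps

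$$
\begin{aligned}
e(i)&=\mathcal S_1(u^{i-d_1(i)},r^i),& x(i)&=\mathcal S_2(e^{i-d_2(i)},p^i),\\
y(i)&=\mathcal S_3(x^{i-d_3(i)},s^i),& u(i)&=\mathcal S_4(y^{i-d_4(i)},q^i),
\end{aligned} \tag{7}
$$

with $d_1(i)+d_2(i)+d_3(i)+d_4(i)\ge1$ for all $i$. Theorem 1 uses two consequences of (7):

- **(F1)** $a_i$ is a function of $(\theta^i,y^{i-1})$.
- **(F2)** $y(i)$ is a function of $(s^i,a_i)$.

Fact (F2) is the equation of $\mathcal S_3$. For (F1), the other three equations express $x(j)$ in terms of $(\theta^j,y^j)$, which settles the samples with $j<i$. The sample $x(i)$ belongs to $a_i$ only if $d_3(i)=0$. In that case one of $d_1(i),d_2(i),d_4(i)$ is positive, so $y(i)$ does not enter the expression for $x(i)$.

### 2.3. A Necessary Condition on the Forward Delay

**Proposition 1.** *For any delays violating (M), there is a loop (7) with $s\perp(p,q,r)$, $I(x^k\to y^k)=0$ and $I(\theta^k;y^k)=1$.*

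*Proof.* Choose $j<k$ with $m(j+1)<m(j)$, and put $n=m(j)\ge1$. Let $p(n)$ and $s(1)$ be independent fair bits, and set

$$
x(n)=p(n),\qquad y(j)=x(n)\oplus s(1),\qquad y(j+1)=s(1).
$$

Let all other samples of all signals be zero. In $I(x^k\to y^k)$, summand $j$ vanishes because $y(j)\perp x(n)$. Summand $j+1$ vanishes because $a_{j+1}$ is constant, and the others vanish because $y(i)$ is constant. On the other hand, $p(n)=y(j)\oplus y(j+1)$, so $I(\theta^k;y^k)=1$. ∎

**Remark 1.** Every loop admits a description satisfying (M): replace $d_3(i)$ by $i-\max_{j\le i}m(j)$ and let $\mathcal S_3$ ignore the extra samples. The new delay is zero exactly when the old one is, so the total delay remains positive. No signal changes, and Theorems 1 and 2 apply with directed information computed from the new delay.

## 3. Proof of Theorem 1

By (F1) and (6) with $C=a_i$, for $j\ge i$,

$$
I(\theta^j;y(i)\mid y^{i-1})=I(a_i;y(i)\mid y^{i-1})+I(\theta^j;y(i)\mid a_i,y^{i-1}). \tag{8}
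$$

Summing over $i$ with $j=i$ gives (1). Summing with $j=k$ gives

$$
I(\theta^k;y^k)=I(x^k\to y^k)+\sum_{i=1}^k L_i,\qquad L_i=I(\theta^k;y(i)\mid a_i,y^{i-1})\ge0, \tag{9}
$$

and hence (2).

Now assume (M). Then

$$
I(\theta^k;s^k\mid a_{i-1},y^{i-1})\;\ge\;I(\theta^k;s^k\mid a_i,y^{i-1})\;=\;L_i+I(\theta^k;s^k\mid a_i,y^i). \tag{10}
$$

The inequality is (6) with $A=\theta^k$ and $C=a_i$, which (F1) permits. We have omitted $a_{i-1}$ from the middle term because, by (M), it is a prefix of $a_i$. The equality is (6) with $A=s^k$ and $C=y(i)$, which (F2) permits.

Chaining (10) over $i=1,\dots,k$ gives $I(\theta^k;s^k)\ge\sum_i L_i$, and (3) follows from (9). If $s\perp(p,q,r)$, every $L_i$ is therefore zero. Then (2) is an equality, and $I(\theta^k\to y^k\,\|\,x^k)\le\sum_iL_i=0$. ∎

**Remark 2.** No quantity was subtracted, so the proof covers infinite values. It also remains valid if $q^k$ is added to the conditioning of every term. Under (M), this gives

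$$
I(\theta^k;y^k\mid q^k)\le\sum_{i=1}^k I(a_i;y(i)\mid y^{i-1},q^k)+I(\theta^k;s^k\mid q^k). \tag{11}
$$

**Remark 3.** For every distribution of the exogenous signals, the loop with $x$ constant and $y=s$ attains equality in (3).

## 4. Hypotheses for Nested Directed Informations

The inequality $I(e^k\to u^k)\le I(x^k\to y^k)$ is stated in [1, Theorem 2] under either of two hypotheses:

- **(H1)** $(q,s)\perp(r,p)$ and $q\perp s$.
- **(H2)** $(p,s)\perp(r,q)$ and $p\perp s$.

Both imply $s\perp(p,q,r)$. Hypothesis (H1) also implies $q\perp r$, so Theorem 2(a) covers it. Under (H2), the term $I(q^k;r^k)$ remains in (4), and it cannot be removed.

**Example 1.** Take $k=1$, $d_1\equiv1$ and $d_2\equiv d_3\equiv d_4\equiv0$, so that $d_{eu}\equiv0$. Let $r(1)=q(1)$ be a fair bit, let $p,s,x,y$ be zero, and set $e(1)=r(1)$ and $u(1)=q(1)$. Then (H2) and (M) hold, but $I(e^1\to u^1)=1$ and $I(x^1\to y^1)=0$.

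Nor can (M) be dropped from Theorem 2.

**Example 2.** Take $k=2$, $d_1\equiv1$, $d_2\equiv d_4\equiv0$, $d_3(1)=0$ and $d_3(2)=2$. Let $r(1)$ and $s(1)$ be independent fair bits, and set

$$
x(1)=e(1)=r(1),\quad y(1)=x(1)\oplus s(1),\quad y(2)=s(1),\quad u(2)=y(1)\oplus y(2).
$$

Let all other samples be zero. The exogenous signals are mutually independent. Since $u(2)=e(1)$, we have $d_{eu}(2)=1$ and $I(e^2\to u^2)=1$. As in Proposition 1, $I(x^2\to y^2)=I(x^2\to y^2\,\|\,q^2)=0$.

## 5. Conclusions

Under (M), the information about $\theta$ that reaches $y$ without being counted by the directed information is at most the initial dependence $I(\theta^k;s^k)$. This follows from the chain rule alone, for arbitrary distributions. The conservation law is the case in which the initial dependence is zero.

## Appendix A. Proof of Theorem 2

The only property of $d_{eu}$ we need is that $d_{eu}(i)=0$ forces $d_2(i)=d_3(i)=d_4(i)=0$, and hence $d_1(i)\ge1$. By the equation of $\mathcal S_1$, it follows that $e^{i-d_{eu}(i)}$ is always a function of $(r^k,u^{i-1})$. Also, $u^k$ is a function of $(q^k,y^k)$. Using (6) in each inequality, and the chain rule,

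$$
\begin{aligned}
I(e^k\to u^k)&\le\sum_{i=1}^k I(r^k;u(i)\mid u^{i-1})=I(r^k;u^k)\\
&\le I(r^k;q^k,y^k)\le I(q^k;r^k)+I(\theta^k;y^k\mid q^k).
\end{aligned} \tag{12}
$$

*(a)* Since $q^k$ is part of $\theta^k$, rule (6) gives $I(\theta^k;y^k\mid q^k)\le I(\theta^k;y^k)$. Now (12) and (3) give (4).

*(b)* The independence $(q,s)\perp(r,p)$ gives

$$
I(q^k;r^k)=0,\qquad I(\theta^k;s^k\mid q^k)=I(r^k,p^k;s^k\mid q^k)=0.
$$

By (11) and (12), it remains to replace $q^k$ by $q^i$ in the $i$th summand of (11).

By (F1), (F2) and induction on $i$, the pair $(a_i,y^i)$ is a function of $(\theta^i,s^i)$. Thus

$$
\begin{aligned}
I(y(i);q^k\mid a_i,y^{i-1},q^i)&\le I(a_i,y^i;q^k\mid q^i)\le I(s^i,r^i,p^i;q^k\mid q^i)\\
&=I(s^i;q^k\mid q^i)+I(r^i,p^i;q^k\mid q^i,s^i)=0.
\end{aligned}
$$

The last two terms vanish by the Markov and independence hypotheses, respectively. The chain rule now gives

$$
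I(a_i;y(i)\mid y^{i-1},q^k)\le I(a_i,q^k;y(i)\mid y^{i-1},q^i)=I(a_i;y(i)\mid y^{i-1},q^i).
$$

Summing over $i$ proves (5). ∎

## References

1. M. S. Derpich and J. Østergaard. Directed data-processing inequalities for systems with feedback. arXiv preprint, March 2021. Journal version: *Entropy* 23(5):533, 2021. Our citations and comments refer to the preprint.
2. M. S. Derpich, E. I. Silva and J. Østergaard. Fundamental inequalities and identities involving mutual and directed informations in closed-loop systems. arXiv:1301.6427, 2013.
3. J. L. Massey. Causality, feedback and directed information. *Proc. Int. Symp. Information Theory and Its Applications*, 303–305, 1990.
4. G. Kramer. *Directed Information for Channels with Feedback*. PhD thesis, ETH Zürich, 1998.
5. S. Tatikonda and S. Mitter. The capacity of channels with feedback. *IEEE Trans. Inf. Theory* 55:323–349, 2009.
6. C. Li and N. Elia. The information flow and capacity of channels with noisy feedback. arXiv:1108.2815, 2011.
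7. U. M. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory* 39:733–742, 1993.
8. R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography, Part I: Secret sharing. *IEEE Trans. Inf. Theory* 39:1121–1132, 1993.
9. A. P. Hekstra and F. M. J. Willems. Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory* 35:44–53, 1989.
10. A. Gohari and G. Kramer. Dependence balance and capacity bounds for multiterminal communication and wiretap channels. arXiv:2009.14814.
11. T. Tanaka, P. M. Esfahani and S. K. Mitter. LQG control with minimum directed information: Semidefinite programming approach. *IEEE Trans. Autom. Control* 63:37–52, 2018.
12. T. C. Cuvelier, T. Tanaka and R. W. Heath, Jr. A lower-bound for variable-length source coding in linear-quadratic-Gaussian control with shared randomness. arXiv:2203.12467, 2022.
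13. M. S. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.
14. A. D. Wyner. A definition of conditional mutual information for arbitrary ensembles. *Information and Control* 38:51–59, 1978.
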